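\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Dm}{\mathcal{D}_m}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}

\title{Extremal distributions for the sum of two iid random variables on $[0,1]$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $X_1$ and $X_2$ be i.i.d.\ on $[0,1]$ with mean $m\in(0,1)$, and let $0\le t<2m$. In 2008 Meester
determined the maximum of $\Prob(X_1+X_2\le t)$ and all distributions that attain it, using Lagrange
multipliers in a Banach space of measures. This paper gives a short elementary proof of the full result,
equality cases included. It rests on a lower bound for $F(u)+F(t-u)$, where $F$ is the distribution function
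of $X_1$. The bound comes from the convexity of a quadratic, and its integral over $u$ reduces the problem
to maximizing a function of one variable. By a separate argument, Meester's necessary conditions for
extremality with any number of summands are also obtained without a multiplier theorem.
\end{abstract}

\textbf{Keywords:} sums of iid random variables, tail probabilities, extremal distributions,
Hoeffding--Shrikhande inequality.

\textbf{AMS Subject Classification:} 60E15.

\section{Two problems and a theorem}
\label{intro}

For $0<m<1$, write $\Dm$ for the set of distributions on $[0,1]$ with mean $m$, and let
$S_n=X_1+\dots+X_n$ be a sum of independent variables with common distribution $\mu\in\Dm$.
Problem 86-6 of \emph{SIAM Review}~\cite{siam}, which arose in audit sampling, concerns
\[
p_n(m,t)=\sup_{\mu\in\Dm}\Prob_\mu(S_n\le t),\qquad 0\le t<nm.
\]
A distribution that attains the supremum is called \emph{extremal}. The problem came with the conjecture that
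some two-point distribution is always extremal. Problem 294 of \emph{Statistica Neerlandica}~\cite{sn}
proposed the Bernoulli distribution as extremal whenever the supremum is small enough.
Meester~\cite{meester} disproved both statements by solving the case $n=2$.

His solution can be described by two members of $\Dm$. The first, $\alpha$, is the one with support
$\{t/2,1\}$, and
\[
A:=\Prob_\alpha(S_2\le t)=\Bigl(\frac{1-m}{1-t/2}\Bigr)^2 .
\]
The second, $\beta$, is defined as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
range & points & masses & $B:=\Prob_\beta(S_2\le t)$\\ \hline
$t\ge1$ & $t-1,\ 1$ & $\frac{1-m}{2-t},\ \frac{1+m-t}{2-t}$ & $1-\bigl(\frac{1+m-t}{2-t}\bigr)^2$\\
$t<1,\ m\le t^2$ & $0,\ t$ & $1-\frac mt,\ \frac mt$ & $1-\bigl(\frac mt\bigr)^2$\\
$t<1,\ m>t^2$ & $0,\ t,\ 1$ & $\frac{1-m}{1+t},\ \frac{t(1-m)}{1-t^2},\ \frac{m-t^2}{1-t^2}$ &
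$\frac{(1-m)^2}{1-t^2}$
\end{tabular}
\end{center}

\begin{theorem}[Meester]
\label{main}
Let $0<m<1$ and $0\le t<2m$. Then $p_2(m,t)=\max\{A,B\}$, and every extremal distribution equals $\alpha$
or $\beta$.
\end{theorem}

The theorem is proved from first principles in Sections~\ref{reflection} and~\ref{ntwo}.
Section~\ref{compare} lists the regions in which each candidate is extremal. Section~\ref{back} returns to
the two problems and to general $n$.

\subsection{Earlier work}

Meester starts from the existence of a maximizer and applies Mattner's multiplier theorem~\cite{mattner}.
He deduces that, for $n=2$, the support is symmetric about $t/2$, apart from possibly the point $1$. He then
reduces to supports $\{s,t-s\}$ and $\{s,t-s,1\}$, and optimizes over the feasible $s$ in each family.
The proof below needs no compactness, no multipliers and no optimization over the position of support
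points. It shares with his the reflection $u\mapsto t-u$ and the use of $\int_0^1F=1-m$, and the final
comparison of $A$ with $B$ is essentially his calculation.

Without the constraint $X_i\ge0$, the substitution $Y_i=1-X_i$ gives the upper tail problem for nonnegative
i.i.d.\ variables. Hoeffding and Shrikhande~\cite{hs} found the sharp bound for two summands.
\L uczak, Mieczkowska and \v Sileikis~\cite{lms} related that problem to the fractional Erd\H os matching
conjecture, and Chi, Sun and Wang~\cite{csw} recently solved it, with equality cases, for any number of
summands. For $n=2$ the maximizers correspond to the supports $\{t/2,1\}$ and $\{t-1,1\}$. The second is not
contained in $[0,1]$ if $t<1$. These results therefore do not settle the region $t<1$, $5m>2t+1$, where the
supports $\{0,t\}$ and $\{0,t,1\}$ occur.

Lemma~\ref{pair} has a combinatorial precedent in the shifting proof of the Erd\H os--Gallai matching
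theorem~\cite{eg}; see Akiyama and Frankl~\cite{af}. There, one missing edge bounds the size of a shifted graph
by a convex quadratic, whose end points give the two extremal graphs.

\subsection{The case $t=0$}

Here $\alpha$ and $\beta$ are both the Bernoulli distribution. Since $\mathbf 1_{\{X_1=0\}}\le1-X_1$, one has
$\Prob(S_2\le0)=\Prob(X_1=0)^2\le(1-m)^2$, with equality exactly when $X_1\in\{0,1\}$ almost surely. So $t>0$
may be assumed in Sections~\ref{reflection} and~\ref{ntwo}.

\section{The reflection approach}
\label{reflection}

Let $[s,b]$ be the largest subinterval of $[0,1]$ with midpoint $t/2$:
\[
s=\max\{t-1,0\},\qquad b=\min\{t,1\},\qquad s+b=t,\qquad s<t/2<b.
\]
Take any $\mu\in\Dm$ with $p:=\Prob_\mu(S_2\le t)>0$. Let $F$ be its distribution function and put
$a=F(t)=F(b)$, so that $p\le a^2$. The function
\[
\varphi(z)=\max\{4z^2,\ z(2a-z)\}
\]
is continuous and strictly increasing on $[0,a]$, with $\varphi(0)=0$ and $\varphi(a/2)=a^2$. Hence there is a
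unique $w$ with
\begin{equation}
\label{defw}
p=\varphi(w),\qquad 0<w\le a/2 .
\end{equation}

\begin{lemma}
\label{pair}
If $0\le u\le t/2$, then $F(u)+F(t-u)\ge2w$. Equality implies that $F(u)$ is $0$ or $w$.
\end{lemma}

\noindent\textbf{Proof.}
Put $x=F(u)$, $y=F(t-u)$ and $z=(x+y)/2$, so that $0\le x\le z\le a$. If $S_2\le t$, then either both summands
are at most $t-u$, or one lies in $(t-u,t]$ and the other is at most $u$. Therefore
\[
p\le y^2+2x(a-y)=3x^2+(2a-8z)x+4z^2 .
\]
For fixed $z$ the right side is strictly convex in $x$. It equals $4z^2$ at $x=0$ and $z(2a-z)$ at $x=z$.
Thus $\varphi(w)=p\le\varphi(z)$, and the inequality is strict if $0<x<z$. As $\varphi$ is strictly
increasing, both claims follow.~\qed

\begin{lemma}
\label{integrated}
The numbers $w$ and $a$ satisfy
\begin{equation}
\label{mean}
(b-s)\,w+(1-b)\,a\le1-m .
\end{equation}
In case of equality, one of the following holds:
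\begin{align}
\label{typeA}
\mu&=2w\,\delta_{t/2}+(a-2w)\,\delta_b+(1-a)\,\delta_1 &&\text{and}\quad p=4w^2;\\
\label{typeB}
\mu&=w\,\delta_s+(a-w)\,\delta_b+(1-a)\,\delta_1 &&\text{and}\quad p=w(2a-w).
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
Folding $[s,b]$ about its midpoint in $1-m=\int_0^1F$ gives
\[
1-m=\int_0^sF(u)\,du+\int_s^{t/2}\bigl(F(u)+F(t-u)\bigr)\,du+\int_b^1F(u)\,du .
\]
The three integrands are at least $0$, $2w$ and $a$, respectively. This proves~\eqref{mean}.

If equality holds, each integrand equals its lower bound almost everywhere. By Lemma~\ref{pair}, the pair
$(F(u),F(t-u))$ is then $(0,2w)$ or $(w,w)$ for almost all $u\in(s,t/2)$. Since $F$ is monotone, the first
value occurs to the left of some $r\in[s,t/2]$ and the second to its right. This determines $F$ almost
everywhere, and so
\[
\mu=w\,\delta_r+w\,\delta_{t-r}+(a-2w)\,\delta_b+(1-a)\,\delta_1 .
\]
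The fourth term never contributes to $p$, because $a=1$ unless $t<1$. If $r>s$, then $r+b>t$ and the third
term does not contribute either. Consequently $s<r<t/2$ would give $p=3w^2<\varphi(w)$, contrary
to~\eqref{defw}. The remaining values $r=t/2$ and $r=s$ give \eqref{typeA} and~\eqref{typeB}.~\qed

\section{The solution for $n=2$}
\label{ntwo}

By~\eqref{defw}, $p$ is the larger of $4w^2$ and $w(2a-w)$. Inequality~\eqref{mean} bounds the first by $A$
and the second by $B$, as is shown next.

\subsection{The bound $4w^2\le A$}
\label{boundA}

From $a\ge2w$, $s+b=t$ and~\eqref{mean},
\[
(2-t)\,w\le(b-s)\,w+(1-b)\,a\le1-m .
\]
Hence $4w^2\le A$. If $4w^2=A$, then~\eqref{mean} is an equality and $(1-b)(a-2w)=0$. The measure
in~\eqref{typeA} then has mass $2w=\sqrt A$ at $t/2$ and the rest at $1$, so it is $\alpha$.

\subsection{The bound $w(2a-w)\le B$}
\label{boundB}

If $t\ge1$, then $a=b=1$ and~\eqref{mean} says that $w\le(1-m)/(2-t)$. This number is less than $1$, so it
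is the unique maximizer of $w(2-w)$ under the constraint.

If $t<1$, then $s=0$, $b=t$, and~\eqref{mean} gives $a\le\min\{1,\,(1-m-tw)/(1-t)\}$. Since $w(2a-w)$ is
strictly increasing in $a$, it is largest only when $a$ equals this minimum, and then it equals
\[
h(w)=
\begin{cases}
w(2-w), & w\le1-m/t,\\[1ex]
\dfrac{w\,\bigl(2(1-m)-(1+t)w\bigr)}{1-t}, & w\ge1-m/t .
\end{cases}
\]
The function $h$ is continuous. Its first piece is strictly increasing, and its second is a concave parabola
with vertex at $(1-m)/(1+t)$. The unique maximizer of $h$ is therefore the larger of $1-m/t$ and
$(1-m)/(1+t)$. Their difference is $(t^2-m)/(t+t^2)$.

In the three ranges that define $\beta$, the unique maximizing pair $(w,a)$ is thus, respectively,
\[
\Bigl(\frac{1-m}{2-t},\,1\Bigr),\qquad \Bigl(1-\frac mt,\,1\Bigr),\qquad
\Bigl(\frac{1-m}{1+t},\,\frac{1-m}{1-t^2}\Bigr).
\]
At this pair $w(2a-w)=B$, inequality~\eqref{mean} is an equality, and the measure in~\eqref{typeB} is $\beta$.

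\medskip

\noindent\textbf{Proof of Theorem~\ref{main}.}
The two bounds give $p\le\max\{A,B\}$, and $\alpha$ or $\beta$ attains this value. If $\mu$ is extremal,
at least one of the two bounds is an equality, and hence so is~\eqref{mean}. By Lemma~\ref{integrated},
\eqref{typeA} or~\eqref{typeB} holds. In the first case $4w^2=p\ge A$, so $\mu=\alpha$ by
Section~\ref{boundA}. In the second case $w(2a-w)=p\ge B$, so $\mu=\beta$ by Section~\ref{boundB}.~\qed

\subsection{Comparing the two candidates}
\label{compare}

The explicit regions follow from the sign of $A-B$ in the three ranges.

For $t\ge1$, put $k=(1-m)/(2-t)$. Then $A-B=k(5k-2)$, which has the sign of $2t+1-5m$.

For $t<1$ and $m>t^2$, the sign is that of $(1-t^2)-(1-t/2)^2=t(4-5t)/4$.

For $t<1$ and $m\le t^2$, the sign is that of the convex quadratic
\[
Q(m)=t^2(2-t)^2(A-B)=(5t^2-4t+4)\,m^2-8t^2m+t^3(4-t).
\]
Its discriminant is $4t^3(2-t)^2(5t-4)$, and $Q(t^2)=t^3(1-t^2)(4-5t)$. If $t<4/5$, then $Q$ is positive.
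If $t\ge4/5$, then $t^2$ lies in the closed interval between the roots. So for $m\le t^2$ the sign of $Q(m)$
is that of $m_1(t)-m$, where
\[
m_1(t)=\frac{4t^2-t(2-t)\sqrt{t(5t-4)}}{5t^2-4t+4}
\]
is the smaller root.

Set $m_1(t)=(2t+1)/5$ for $t\ge1$. For $0<m<1$ and $0<t<2m$, the outcome is Meester's table:
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
support & extremal if and only if & $p_2(m,t)$\\ \hline
$\{0,t\}$ & $\frac45\le t<1$ and $m_1(t)\le m\le t^2$ & $1-\bigl(\frac mt\bigr)^2$\\
$\{0,t,1\}$ & $\frac45\le t<\sqrt m$ & $\frac{(1-m)^2}{1-t^2}$\\
$\{t-1,1\}$ & $t\ge1$ and $m\ge m_1(t)$ & $1-\bigl(\frac{1+m-t}{2-t}\bigr)^2$\\
$\{t/2,1\}$ & $t\le\frac45$, or $t>\frac45$ and $m\le m_1(t)$ & $\bigl(\frac{1-m}{1-t/2}\bigr)^2$
\end{tabular}
\end{center}
There are exactly two extremal distributions if $t>4/5$ and $m=m_1(t)$, or if $t=4/5$ and $m\ge16/25$.
Otherwise there is exactly one.

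\section{The conjectures, and more summands}
\label{back}

\paragraph{The two conjectures.}
Meester's counterexamples can be read from the table. For $4/5<t<\sqrt m$ the only extremal distribution has
three support points, contrary to the \emph{SIAM Review} conjecture. For $t=1/2$ the only extremal distribution
has support $\{1/4,1\}$, while $p_2(m,1/2)=16(1-m)^2/9\to0$ as $m\uparrow1$. This refutes the
\emph{Statistica Neerlandica} statement.

\subsection{Necessary conditions for arbitrary $n$}

Meester also conjectured a list of extremal distributions for $n\ge3$; that conjecture is not addressed here.
His necessary conditions for general $n$ were not needed above. For completeness, they are derived here from
the standard first-variation and supporting-line argument for moment problems. In his notation,
$\lambda_2=\lambda$ and $\lambda_1=p+\lambda m$.

\begin{proposition}[Meester]
Let $n\ge2$, $0<m<1$ and $0\le t<nm$. Suppose $\mu$ is extremal, and put $p=p_n(m,t)$ and
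$G(x)=\Prob_\mu(S_{n-1}\le t-x)$. Then there is $\lambda>0$ such that
\begin{equation}
\label{line}
G(x)\le p+\lambda(m-x),\qquad 0\le x\le1,
\end{equation}
with equality on $\supp\mu$. If $x\in\supp\mu$ and $x<1$, then $t-x\in\supp S_{n-1}$.
\end{proposition}

\noindent\textbf{Proof.}
For $\nu\in\Dm$, the probability of $\{S_n\le t\}$ under $(1-\varepsilon)\mu+\varepsilon\nu$ is a polynomial
in $\varepsilon$, with derivative $n(\int G\,d\nu-p)$ at $0$. Hence $\int G\,d\nu\le p$. Taking $\nu=\delta_m$,
and then $\nu$ with support $\{x,y\}$, gives $G(m)\le p$ and
\[
\frac{G(x)-p}{m-x}\le\frac{p-G(y)}{y-m},\qquad 0\le x<m<y\le1 .
\]
Any $\lambda$ between the supremum of the left side and the infimum of the right side satisfies~\eqref{line}.
Both sides of~\eqref{line} have $\mu$-integral $p$, so they agree $\mu$-almost everywhere. The set where they
agree is closed, because $G$ is upper semicontinuous. It therefore contains $\supp\mu$.

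Suppose $\lambda\le0$. Then $G(0)\le p$, so $\{S_{n-1}\le t\}$ and its subset $\{S_n\le t\}$ coincide almost
surely. In an i.i.d.\ sequence, consider the events $E_k=\{X_{k+1}+\dots+X_{k+n}\le t\}$. Consecutive sums
share $n-1$ terms, so $E_k=E_{k+1}$ almost surely. As $E_0$ and $E_n$ are independent, $p$ is $0$ or $1$.
But $p\ge(1-m)^n$ by the Bernoulli example, and $p<1$ since $\mathbb E S_n>t$. Thus $\lambda>0$.

Finally, for $x\in\supp\mu$ and $0<\varepsilon\le1-x$,
\[
\Prob(t-x-\varepsilon<S_{n-1}\le t-x)=G(x)-G(x+\varepsilon)\ge\lambda\varepsilon>0,
\]
which proves the last claim.~\qed

\end{document}
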